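# An $n^{1/4-o(1)}$ Lower Bound On The Flow-Cut Gap For Directed Sparsest Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct directed graphs with at most $n$ nodes in which the minimum sparsity of a cut exceeds the throughput of a maximum concurrent flow by a factor of $n^{1/4-o(1)}$. The same instances separate Minimum Multicut from Maximum Multiflow by this factor. They are acyclic, have at most $n$ edges, all of unit capacity, and carry unit demands between a chosen set of pairs. The best published lower bound for either problem was $\tilde\Omega(n^{1/7})$. The improvement comes from a recursive construction whose levels all share one three-dimensional space.

**Keywords:** directed graphs, sparsest cut, multicut, multicommodity flow, integrality gaps.

## 1 Introduction

Let $G=(V,E)$ be a directed graph with edge capacities $c(e)>0$, and let $(s_1,t_1),\dots,(s_k,t_k)$ be source-target pairs with demands $\mathrm{dem}(i)>0$, where each $t_i$ is reachable from $s_i$. A *cut* is a set $C\subseteq E$. It *separates* the $i$-th pair if it meets every path from $s_i$ to $t_i$. Write $c(C)$ for the capacity of $C$ and $\mathrm{dem}(C)$ for the total demand it separates. In the *Sparsest Cut Problem* one minimizes the *sparsity* $c(C)/\mathrm{dem}(C)$. In the *Minimum Multicut Problem* one minimizes $c(C)$ over the cuts that separate all pairs. The standard relaxations of these problems are dual to Maximum Concurrent Flow and Maximum Multiflow, respectively. The worst ratio between the cut optimum and the flow optimum is called the *flow-cut gap*.

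In undirected graphs both gaps are $\Theta(\log k)$ [LR99, LLR95, AR98, GVY96]. For directed multicut, Cheriyan et al. [CKR01] proved an upper bound of $O(\sqrt{n\log n})$, which Gupta [Gup03] lowered to $O(\sqrt n)$. Hajiaghayi and Räcke [HR06] obtained $O(\sqrt n)$ for directed sparsest cut. They pointed out that the examples of Saks et al. [SSZ04], whose gap is close to $k$, still left room for a bound logarithmic in $n$. Chuzhoy and Khanna [CK09] excluded this possibility with a lower bound of $\tilde\Omega(n^{1/7})$ for both problems. The upper bound was improved to $\tilde O(n^{11/23})$ by Agarwal, Alon, and Charikar [AAC07], and recently to $n^{1/3+o(1)}$ by Bodwin and Samborska [BS26].

Bodwin, Hoppenworth, and Trabelsi [BHT23] turned the Chuzhoy–Khanna construction into a general reduction. If $\beta(N)$ is the largest size of a bridge-free system of $N$ paths on $N$ nodes, the reduction gives a gap of $\tilde\Omega(\beta(N)/N)$ on $\beta(N)$ nodes. They also proved that $\beta(N)=O(N^{21/16})$. Hence no path system can make this reduction yield an exponent above $5/21$.

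In this paper we prove a lower bound of $n^{1/4-o(1)}$ on both gaps. This passes the limit of that reduction, although it does not match the upper bound. Our instances are sparse and have unit capacities, so the bound also holds when $n$ counts edges.

We use several earlier ideas. A single level of our construction is a variant of the construction in [CK09]. From there we take the random layerings that make cuts expensive, and the use of vectors in convex position to exclude unintended paths (see also Hesse [Hes03]). Letting the routes of different pairs overlap and separate only gradually is an idea that Bodwin and Hoppenworth [BH23] used for hopsets and shortcut sets. Recursive use of convex-position graphs appears in the spanner lower bounds of Abboud, Bodwin, and Pettie [ABP18].

The new ingredient is a way of nesting many Chuzhoy–Khanna levels in the same three coordinates. Each level multiplies the gap by about $B$ and the size by only about $B^4$. All other polynomial overhead is paid once. The scaling that makes this work is that of wave packets in harmonic analysis: a tube of length $T$ has width $\sqrt T$, and its direction is determined up to $1/\sqrt T$. No result from that area is needed, and the proofs below are self-contained.

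## 2 The construction

We begin with the relaxation. The *throughput* of a concurrent flow is the largest $\alpha$ such that each commodity $i$ ships at least $\alpha\cdot\mathrm{dem}(i)$ units. By LP duality, the maximum throughput under the capacity constraints equals the optimal value $\phi$ of

$$\begin{array}{lll}\text{minimize} & \sum_{e\in E}c(e)\,\mathrm d(e) & \\ \text{subject to} & \sum_{e\in P}\mathrm d(e)\ge x_i & \forall i,\ \forall\ s_i\text{-}t_i\text{ paths }P\\ & \sum_i x_i\cdot\mathrm{dem}(i)=1 & \\ & \mathrm d(e)\ge0,\quad x_i\ge 0. & \end{array}\tag{LP 1}$$

A maximum multiflow instead maximizes the total amount shipped between the pairs. We prove the following.

**Theorem 1** *There is a function $\gamma=\gamma(n)=2^{O(\sqrt{\log n\log\log n})}$ such that for every sufficiently large $n$ the following exists: a simple directed acyclic graph with at most $n$ nodes and at most $n$ edges, all of unit capacity, and some number $k\geq 1$ of connected source-target pairs of unit demand, for which*

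*(a) every path from a source to its target has at least $n^{1/4}/\gamma$ edges, and*

*(b) every cut $C$ has at least $\dfrac n\gamma\cdot\dfrac{\mathrm{dem}(C)}k$ edges.*

*On this instance every cut has sparsity at least $(n^{1/4}/\gamma^2)\cdot\phi$, and the minimum multicut is at least $n^{1/4}/\gamma^2$ times the maximum multiflow.*

The graph is assembled from two-terminal networks that we call *wires*. A wire of level $0$ is an edge. A wire of level $j$ passes through $B$ stages, and in each stage it has a *bundle* of $B$ wires of level $j-1$ at its disposal. Each bundle is shared by $B$ wires of level $j$, which leave it in different directions. The terminals of the top-level wires are the source-target pairs. Sharing will give (b), and the geometry of the directions will give (a).

Fix integers $q\ge6$ and $r\ge1$, and put
$$B:=q^2,\qquad Q:=\{0,\dots,q-1\}^2,\qquad \lambda:=\Big\lfloor \frac{B}{10\ln B}\Big\rfloor .$$
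Then $|Q|=B$ and $1\le\lambda\le B/2$. The wires that share a bundle will color its members in different ways. The first lemma supplies the colorings. It is a form of the random layering in [CK09].

**Lemma 2** *There are maps $\chi_a:Q\to\{1,\dots,\lambda\}$, one for each $a\in Q$, with the following property. For every $S\subseteq Q$, at most $2|S|$ of the maps miss some color on $Q\setminus S$.*

**Proof.** The claim is trivial for $|S|\ge B/2$. Choose all values $\chi_a(b)$ independently and uniformly. For a fixed set $S$ of size $s<B/2$, a given map misses some color on $Q\setminus S$ with probability at most
$$\lambda(1-1/\lambda)^{B/2}\le \lambda e^{-B/(2\lambda)}\le B^{-4}.$$
So the probability that some set of size $s$ has $s+1$ such maps is at most $B^sB^{s+1}B^{-4(s+1)}\le B^{-3}$. The sum of these probabilities over $0\le s<B/2$ is less than $1$. ∎

**Directions.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^2$. Set
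$$\kappa:=36(r+1)q^3,\qquad \Delta:=4\kappa q^3,\qquad \delta_j:=\kappa(5q)^{-j},\qquad \rho_j:=(5q)^{2j}.$$
These values satisfy $\rho_j\delta_j^2=\kappa^2$ and $\kappa^2/9=(r+1)\Delta$.

The *directions* of level $j$ form a set $V_j\subset\mathbb R^2$, defined by
$$V_0:=\{0\},\qquad V_j:=\{w+\delta_ja:\ w\in V_{j-1},\ a\in Q\}\quad(1\le j\le r).$$
Expansions in base $5q$ are unique, so $v=w+\delta_ja$ determines its *parent* $w$ and its *digit* $a$. Thus $V_j$ consists of $B^j$ points of $\delta_j\mathbb Z^2$. For a direction $\theta$ of level at least $j$, let $\theta_j\in V_j$ be its ancestor of level $j$. Then
$$|\theta-\theta_j|\le\sqrt2\,(q-1)\sum_{i>j}\delta_i\le \delta_j/3. \tag{1}$$
In particular, every direction has norm at most $\kappa/3$.

A point $(x,h)\in\mathbb R^2\times\mathbb R$ has *horizontal part* $x$ and *height* $h$. Each $\theta\in\mathbb R^2$ gives a linear function
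$$F_\theta(x,h):=h+\langle\theta,x\rangle .$$
The direction of level $0$ has *displacement* $D_0:=0\in\mathbb R^3$. For $v\in V_j$ with parent $w$, define the *step* $\sigma_v$ and the displacement $D_v$ by
$$\sigma_v:=\rho_j\cdot\big(v,\,-\tfrac12|v|^2\big),\qquad D_v:=(B+1)\,\sigma_v+B\,D_w .$$
(A direction is always understood to carry its level.) Note that $F_\theta(\sigma_v)=\frac12\rho_j(|\theta|^2-|\theta-v|^2)$.

Let $\theta\in V_r$, and let $v\in V_j$ differ from $\theta_j$. Since $|v-\theta_j|\ge\delta_j$, inequality (1) gives $|\theta-v|\ge\frac23\delta_j\ge2|\theta-\theta_j|$. We record that
$$|\theta-v|\ge\tfrac23\delta_j\qquad\text{and}\qquad F_\theta(\sigma_{\theta_j}-\sigma_v)\ge\tfrac38\,\rho_j|\theta-v|^2 . \tag{2}$$
So $\theta_j$ maximizes $F_\theta(\sigma_v)$ over $v\in V_j$. By induction on $j$,
$$F_\theta(D_v)\le F_\theta(D_{\theta_j})\qquad\text{for all }\theta\in V_r,\ v\in V_j. \tag{3}$$

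**Wires and bundles.** We first describe an infinite graph, and later keep a finite part of it. Let $\Lambda_j:=q^j\mathbb Z^2\times\mathbb Z$. A *window* of level $j$ is a word $I\in\{1,\dots,B\}^{r-j}$. For $j\ge1$ its *children* are the windows $I1,\dots,IB$ of level $j-1$.

A *wire* of level $j$ is a triple $\omega=(I,v,p)$, where $I$ is a window of level $j$, $v\in V_j$ is its direction, and $p\in\Lambda_j$ is its position. Every wire has two nodes of its own, the *input* $\mathrm{in}(\omega)$ and the *output* $\mathrm{out}(\omega)$. We place them at
$$\mathrm{pos}(\mathrm{in}(\omega)):=p,\qquad \mathrm{pos}(\mathrm{out}(\omega)):=p+D_v .$$
Nodes that have the same position remain distinct.

Let $j\geq 1$ and $w\in V_{j-1}$. For $b\in Q$ put
$$\eta(w,b):=\big(q^{j-1}b,\ \lceil-\langle w,q^{j-1}b\rangle\rceil\big).$$
These $B$ vectors represent the cosets of $\Lambda_j$ in $\Lambda_{j-1}$. Each has horizontal part in $[0,q^j)^2$ and $F_w$-value in $[0,1)$. For a window $J$ of level $j-1$ and a point $z\in\Lambda_j$, the *bundle* $(J,w,z)$ consists of the $B$ wires $(J,w,z+\eta(w,b))$ with $b\in Q$. We call $b$ the *index* of the wire in its bundle. The bundles partition the wires of level $j-1$.

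For $v\in V_j$ with parent $w$, and for $1\le i\le B$, choose $A(v,i)\in\Lambda_j$ so that
$$A(v,i)-\big(i\,\sigma_v+(i-1)D_w\big)$$
has horizontal part in $[0,q^j)^2$ and $F_w$-value in $[0,1)$. This is done by first choosing the horizontal part of $A(v,i)$ and then its height. In *stage* $i$, the wire $\omega=(I,v,p)$ *uses* the bundle $(Ii,\,w,\,p+A(v,i))$. The $B^2$ wires in the bundles used by $\omega$ are its *subwires*. Since translation by $A(v,i)$ is a bijection of $\Lambda_j$, we have:

$(*)$ *For each bundle and each $a\in Q$, exactly one wire whose direction has digit $a$ uses that bundle.*

**Edges.** A wire of level $0$ has one edge, from its input to its output. Let $\omega$ be a wire of level $j\ge1$ whose direction has digit $a$. It gives the color $\chi_a(b)$ to each of its subwires of index $b$. The edges of $\omega$, called its *connectors*, are:

- an edge from $\mathrm{in}(\omega)$ to the input of every subwire of color $1$;
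- an edge from $\mathrm{out}(\psi)$ to $\mathrm{in}(\psi')$ for all subwires $\psi,\psi'$ such that $\psi'$ lies in a later stage than $\psi$ and its color is larger by exactly one;
- an edge from the output of every subwire of color $\lambda$ to $\mathrm{out}(\omega)$.

Edges of different wires are distinct, even if they are parallel. An edge of a wire of level $j$ has *level* $j$ and capacity $B^j$.

This graph is acyclic. To see this, order the nodes that belong to a window $I$ and its descendants recursively: first the inputs of the wires with window $I$, then the nodes belonging to $I1,\dots,IB$ and their descendants, one child after another, and last the outputs of the wires with window $I$. All edges go forward. Moreover, an edge can enter this block of nodes only at one of its initial inputs, and can leave it only from one of its final outputs.

The *canonical path* of a wire of level $0$ is its edge. A *canonical path* of a wire $\omega$ of higher level is a path from $\mathrm{in}(\omega)$ to $\mathrm{out}(\omega)$ in which connectors of $\omega$ alternate with canonical paths of subwires of $\omega$. Such a path visits one subwire of each color. Hence a canonical path of a wire of level $j$ contains exactly $\lambda^j$ edges of level $0$.

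Since subwires are shared, a path can also pass from one wire into another, and it can do so at any level. The next lemma shows that such a path never reaches the output of the wire in which it started.

**Lemma 3** *For every wire $\omega$, every path from $\mathrm{in}(\omega)$ to $\mathrm{out}(\omega)$ is a canonical path of $\omega$.*

**Proof.** A *$j$-crossing* is a path from the input of a wire of level $j$ to the output of a wire with the same window. For a $j$-crossing $P$ from node $y$ to node $y'$, and for $\theta\in V_r$, define
$$\mathrm{loss}_\theta(P):=F_\theta(D_{\theta_j})-F_\theta\big(\mathrm{pos}(y')-\mathrm{pos}(y)\big).$$
By (3), a canonical path has nonnegative loss for every $\theta$. We claim that every $j$-crossing $P$ that is not a canonical path satisfies
$$\mathrm{loss}_\theta(P)\ge(r+1-j)\Delta\qquad\text{for all }\theta\in V_r. \tag{4}$$
This implies the lemma. Indeed, if $\omega$ has direction $v\in V_j$, choose $\theta\in V_r$ with $\theta_j=v$. Then every path from $\mathrm{in}(\omega)$ to $\mathrm{out}(\omega)$ has loss $0$, whereas the right side of (4) is positive.

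We prove (4) by induction on $j$. Every $0$-crossing is canonical, so let $j\ge1$ and fix $\theta\in V_r$.

We first examine a single connector of a wire $(I,v,p)$ of level $j$. Let $w$ be the parent of $v$. A subwire in stage $i$ has its input and its output at
$$p+i\sigma_v+(i-1)D_w+\xi\qquad\text{and}\qquad p+i\sigma_v+iD_w+\xi, \tag{5}$$
where $\xi$ has horizontal part in $[0,2q^j)^2$ and $F_w(\xi)\in[0,2)$. Regard the input of the wire itself as an output in stage $0$, and its output as an input in stage $B+1$. Then (5) holds for these two nodes as well, with $\xi=0$.

Let the connector $e$ lead from stage $i$ to stage $i+g$, where $g\ge1$. By (5), the position changes along $e$ by
$$g\,\sigma_v+(g-1)D_w+\zeta,$$
where $|F_w(\zeta)|\le2$ and the horizontal part of $\zeta$ has norm at most $3q^j$. Define $\mathrm{loss}_\theta(e)$ to be $F_\theta\big(g\,\sigma_{\theta_j}+(g-1)D_{\theta_{j-1}}\big)$ minus the $F_\theta$-value of this change. By (2) and (3),
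$$\mathrm{loss}_\theta(e)\ge F_\theta(\sigma_{\theta_j}-\sigma_v)-F_\theta(\zeta).$$
By (1) we have $|v-w|\le\delta_{j-1}/3$. Since also $q^j\delta_{j-1}\le\kappa q$,
$$F_\theta(\zeta)\le 2+3q^j|\theta-w|\le 2+\kappa q+3q^j|\theta-v| .$$

If $v=\theta_j$, the last term is at most $q^j\delta_j\le\kappa$, and therefore
$$\mathrm{loss}_\theta(e)\ge-2\kappa q. \tag{6}$$
If $v\ne\theta_j$, the first part of (2) gives $\frac18\rho_j|\theta-v|\ge\frac1{12}\kappa(5q)^j\ge3q^j$. The last term is then at most $\frac18\rho_j|\theta-v|^2$, and (2) yields
$$\mathrm{loss}_\theta(e)\ \ge\ \tfrac14\rho_j|\theta-v|^2-2\kappa q\ \ge\ \tfrac19\kappa^2-2\kappa q\ =\ (r+1)\Delta-2\kappa q. \tag{7}$$
In particular, (6) holds for every connector of level $j$.

Now let $P$ be a $j$-crossing in window $I$. By the ordering of the nodes described above, $P$ has the form
$$e_0,\ P_1,\ e_1,\ \dots,\ P_u,\ e_u ,$$
where $P_1,\dots,P_u$ are $(j-1)$-crossings in children $Ii_1,\dots,Ii_u$ with $i_1<\dots<i_u$, and each $e_l$ is a connector of some wire with window $I$. The numbers $g$ of these connectors add up to $B+1$, so the numbers $g-1$ add up to $B-u$. Since $D_{\theta_j}=(B+1)\sigma_{\theta_j}+BD_{\theta_{j-1}}$, we obtain
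$$\mathrm{loss}_\theta(P)=\sum_{l=0}^u\mathrm{loss}_\theta(e_l)+\sum_{l=1}^u\mathrm{loss}_\theta(P_l).$$
Each term of the second sum is nonnegative, by (3) and the induction hypothesis. The terms $-2\kappa q$ from (6) and (7) contribute at least $-(B+1)\cdot2\kappa q\ge-\Delta$ in total. There are three cases.

1. Some $P_l$ is not canonical. By induction its loss is at least $(r+2-j)\Delta$, and (4) follows.
2. Two of the connectors belong to wires with different directions. One of these directions differs from $\theta_j$. By (7), the loss of $P$ is at least $r\Delta$, and (4) follows.
3. Every $P_l$ is canonical, and all connectors belong to wires with the same direction. Then $P_l$ runs from the input to the output of one wire $\psi_l$, and the wires owning $e_{l-1}$ and $e_l$ both use the bundle of $\psi_l$. By $(*)$ these two wires are equal. So all connectors belong to one wire, and $P$ is canonical.

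This proves (4). ∎

We now pass to a finite graph. Put $R:=4B\kappa^2\rho_r$, which is a multiple of $q^r$. Keep the wires of level $r$ whose positions lie in $[0,R)^3$, and, recursively, all subwires of kept wires. Let $G$ consist of the nodes and edges of the kept wires. Each kept wire $\omega$ of level $r$ contributes a source-target pair $(\mathrm{in}(\omega),\mathrm{out}(\omega))$ of demand $1$. There are $B^r$ directions and $R^3/B^r$ positions, so the number of pairs is
$$k=R^3 .$$

**Lemma 4** *The number of nodes of $G$ and the total capacity of $G$ are both at most $U:=108\,r\,B^{r+4}k$.*

**Proof.** For $v\in V_j$ we have $\|\sigma_v\|_\infty\le\kappa^2\rho_j$. Since $\rho_j=25B\rho_{j-1}$, induction on $j$ gives
$$\|D_v\|_\infty\le(B+1)\|\sigma_v\|_\infty+B\|D_w\|_\infty\le\big(B+1+\tfrac{2}{25}B\big)\kappa^2\rho_j\le2B\kappa^2\rho_j .$$
The same bound holds for $i\sigma_v+(i-1)D_w$ with $1\le i\le B$. The vector $\xi$ in (5) satisfies $\|\xi\|_\infty\le2+\kappa q^j\le\kappa^2\rho_j$, because $|w|\le\kappa/3$. Hence the positions of a wire of level $j$ and of any of its subwires differ by at most $3B\kappa^2\rho_j$ in each coordinate. These bounds sum to at most $R$ over $j=1,\dots,r$. So all kept wires have positions in $[-R,2R)^3$.

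This box contains $27k/B^j$ points of $\Lambda_j$. At level $j$ there are $B^{r-j}$ windows and $B^j$ directions. Thus at most $27kB^{r-j}$ wires of level $j$ are kept, and $G$ has at most $108kB^r$ nodes. A wire of level $j\ge1$ has at most $(B^2+1)^2$ connectors, each of capacity $B^j$. The total capacity is therefore at most $27kB^r\big(1+r(B^2+1)^2\big)\le U$. ∎

Next we show that, although the wires overlap heavily, a cut must pay for almost every wire separately.

**Lemma 5** *Every cut $C$ in $G$ satisfies $c(C)\ge(B/4)^r\cdot\mathrm{dem}(C)$. Moreover, every source-target pair is connected in $G$.*

**Proof.** Call a kept wire *broken* if it has no canonical path avoiding $C$. Let $K_j$ be the number of broken wires of level $j$, and let $C_j$ be the number of edges of level $j$ in $C$. Then $K_0=C_0$ and $\mathrm{dem}(C)\le K_r$.

Fix $j\ge1$. Call a bundle of wires of level $j-1$ *bad for* $a\in Q$ if some color is missing when its unbroken wires are colored by $\chi_a$. By Lemma 2, a bundle with $s$ broken wires is bad for at most $2s$ digits. The bundles are disjoint, so there are at most $2K_{j-1}$ pairs consisting of a bundle and a digit for which it is bad.

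Let $\omega$ be a broken wire of level $j$ that has no connector in $C$, and let $a$ be the digit of its direction. Suppose that $\omega$ had stages $i_1<\dots<i_\lambda$ whose bundles are not bad for $a$. We could then pick an unbroken subwire of color $l$ in stage $i_l$, for each $l$. Joining their surviving canonical paths by connectors would give a canonical path of $\omega$ that avoids $C$. Hence more than $B-\lambda\ge B/2$ of the bundles used by $\omega$ are bad for $a$.

There are at least $K_j-C_j$ such wires $\omega$. By $(*)$, a bundle and a digit together determine the wire. Therefore $(K_j-C_j)\cdot B/2\le2K_{j-1}$, that is,
$$B^jK_j\le4\,B^{j-1}K_{j-1}+B^jC_j .$$
Unrolling this recurrence gives
$$B^rK_r\le4^r\sum_{j=0}^rB^jC_j=4^r\,c(C),$$
which proves the first claim. For $C=\emptyset$ it gives $K_r=0$, which proves the second. ∎

It remains to remove the capacities and to choose $q$ and $r$.

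**Proof of Theorem 1.** Replace each edge $e$ of $G$ by $c(e)$ paths of two unit-capacity edges, each path with a new middle node. The resulting graph $G'$ is simple and acyclic. By Lemma 4 it has at most $2U$ nodes and at most $2U$ edges. Since $R=5184\,(r+1)^2\,25^rB^{r+4}$, there is an absolute constant $c_0\geq 1$ with
$$2U=216\,r\,B^{r+4}R^3\le(c_0B^4)^{r+4}.$$

Given a large $n$, let $H:=\sqrt{\ln n\ln\ln n}$ and $q:=\lceil e^H\rceil$. Let $r$ be the largest integer with $(c_0B^4)^{r+4}\le n$. Then $r=\Theta((\ln n)/H)$, so $r\ge1$ and $r\ln\ln n=O(H)$. The graph $G'$ has at most $n$ nodes and at most $n$ edges. By the maximality of $r$,
$$B^{4r}>n\cdot B^{-20}c_0^{-(r+5)}=n\cdot e^{-O(H)} .$$

By Lemma 5 every pair is connected. By Lemma 3 every path from a source to its target has at least
$$\lambda^r\ge B^r(20\ln B)^{-r}\ge n^{1/4}e^{-O(H)}$$
edges. This gives (a).

Let $C'$ be a cut in $G'$, and let $C$ consist of those edges of $G$ all of whose replacement paths meet $C'$. Then $c(C)\le|C'|$, and the two cuts separate the same pairs. Using Lemma 5 and $k=R^3\ge B^{3r}$, we get
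$$|C'|\ \ge\ k\,(B/4)^r\cdot\frac{\mathrm{dem}(C')}{k}\ \ge\ \frac{B^{4r}}{4^r}\cdot\frac{\mathrm{dem}(C')}{k}\ \ge\ n\,e^{-O(H)}\cdot\frac{\mathrm{dem}(C')}{k}.$$
So (a) and (b) both hold for a suitable $\gamma=e^{O(H)}$.

By (a), setting $x_i=1/k$ for all pairs and $\mathrm d(e)=\gamma/(kn^{1/4})$ for all edges is feasible for LP 1. Hence $\phi\le\gamma n^{3/4}/k$, while by (b) every cut has sparsity at least $n/(\gamma k)$. Similarly, by (a) each unit of a multiflow consumes at least $n^{1/4}/\gamma$ units of capacity. So a multiflow has value at most $\gamma n^{3/4}$, while by (b) every multicut has at least $n/\gamma$ edges. Both ratios are at least $n^{1/4}/\gamma^2$. ∎

We close with three consequences. The first complements the bound of Bodwin and Samborska [BS26], by which a unit-capacity instance with maximum multiflow $f$ has a multicut of size $f^{3/2}n^{o(1)}$. The second limits the random quasipartitions of Mémoli et al. [MSS18].

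The third concerns the rounding step of [HR06]. For a length assignment $\ell$, let $W(\ell):=\sum_ec(e)\ell(e)$. Let $S_\Sigma(\ell)$ be the demand-weighted sum of the source-target distances. Let $S_{\max}(\ell)$ be the same sum when a path is measured by its longest edge. Lemma 2 of [HR06] turns any $\mathrm d$ into an $\ell$ with $S_{\max}(\ell)\ge S_\Sigma(\mathrm d)$ and $W(\ell)=O(\sqrt n)\cdot W(\mathrm d)$.

**Corollary 6** *In the instances of Theorem 1, let $\mathrm d$ give length $1$ to every edge, and put $L:=n^{1/4}/\gamma$.*

*(i) If $f$ is the maximum multiflow, then every multicut has at least $f^{4/3-o(1)}$ edges, as $n\to\infty$.*

*(ii) If a random cut always separates all pairs of nodes at finite distance at least $L$, and contains each edge with probability at most $\alpha/L$, then $\alpha\ge n^{1/4-o(1)}$.*

*(iii) Every length assignment $\ell$ with $S_{\max}(\ell)\ge S_\Sigma(\mathrm d)$ has $W(\ell)\ge n^{1/4-o(1)}\cdot W(\mathrm d)$.*

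**Proof.** For (i), we have seen that $f\le\gamma n^{3/4}$ and that every multicut has at least $n/\gamma$ edges.

In (ii), the random cut is always a multicut, by (a). Its expected size is therefore at least $n/\gamma$, and it is at most $n\alpha/L$. Hence $\alpha\ge L/\gamma$.

For (iii), let $E_x:=\{e:\ell(e)\ge x\}$. By (b),
$$W(\ell)=\int_0^\infty|E_x|\,dx\ \ge\ \frac n{\gamma k}\int_0^\infty\mathrm{dem}(E_x)\,dx=\frac n{\gamma k}\,S_{\max}(\ell).$$
Since $S_{\max}(\ell)\ge S_\Sigma(\mathrm d)\ge kL$ and $W(\mathrm d)\le n$, the right side is at least $(L/\gamma)\cdot W(\mathrm d)$. ∎
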